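# Step Size Limits for a Two-Step Projection Method and the Role of Inverse Strong Monotonicity in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The methods of Yao and Yao and of Wangkeeree seek a common solution of a variational inequality and a fixed point problem by applying $P_C(I-\lambda B)$ twice in each iteration. Their convergence theorems require $B$ to be $\alpha$-inverse-strongly monotone and $\lambda<2\alpha$. We prove a converse. If a continuous operator $B$ on a Hilbert space is not $(\lambda/8)$-inverse-strongly monotone, then for some constant vector $q$ there is a solvable problem with operator $B+q$ on which the method stays at a non-solution for every choice of the weights. We also extend the convergence theorem so that, for certain linear operators, it allows steps arbitrarily close to $4\alpha$. The constant $4$ is shown to be exact in two related settings: when convergence is required on compact sets even without a common solution (in dimension at least three), and when the two projections may use different sets. In these two settings we also find the exact constant for $k\ge4$ projection steps.

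2020 Mathematics Subject Classification: 47H05, 47H09, 47J20, 47J25

Key words and phrases: Inverse-strongly monotone operator, nonexpansive mapping, variational inequality, step size, counterexample.

## 1. Introduction

Throughout, $H$ is a real Hilbert space of dimension at least two, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. For $B:H\to H$, put
$$VI(B,C)=\{p\in C:\langle Bp,y-p\rangle\ge0\ \text{ for all }y\in C\}.$$
The operator $B$ is $\alpha$-inverse-strongly monotone, or $\alpha$-*ism*, where $\alpha>0$, if
$$\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2,\qquad x,y\in H.$$
We write $F(S)$ for the fixed point set of a mapping $S$.

To approximate a point of $F(S)\cap VI(B,C)$ with $S$ nonexpansive, Takahashi and Toyoda [12] and Iiduka and Takahashi [6] used one projection step per iteration. Yao and Yao [15] used two. Wangkeeree [13] combined their scheme with those of Marino and Xu [7] and Aoyama et al. [2] and studied
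$$\begin{cases}y_n=P_C(x_n-\lambda_nBx_n),\qquad v_n=P_C(y_n-\lambda_nBy_n),\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)S_nv_n.\end{cases}\tag{1.1}$$
Here $f$ is a contraction, $A$ is a strongly positive operator, and the mappings $S_n$ are nonexpansive. The weights satisfy
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad0<\liminf_n\beta_n\le\limsup_n\beta_n<1.\tag{1.2}$$
Strong convergence is proved in [13] under hypotheses which include that $B$ is $\alpha$-ism and that $\lambda_n$ stays in a compact subinterval of $(0,2\alpha)$.

The example $B=I/\alpha$ shows that $2\alpha$ cannot be raised for all operators at once. It leaves open whether a given operator admits longer steps, and whether some operators that are not inverse-strongly monotone can be treated as well. The hypothesis on $B$ does not involve $C$ and is unchanged by adding a constant vector $q$. We therefore ask for which pairs $(B,\lambda)$ the method solves all problems with an operator $B+q$.

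For counterexamples it suffices to consider
$$x_1=u\in C,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)ST^kx_n,\tag{1.3}$$
where $Tx=P_C(x-\lambda(Bx+q))$, $\alpha_n,\beta_n\ge0$ and $\alpha_n+\beta_n\le1$. For $k=2$ this is the scheme of [15] with a constant step, and it is the case $A=I$, $\gamma=1$, $f\equiv u$, $S_n=S$ of (1.1).

For $k=1$ the question reduces to the classical fact that $I-\lambda B$ is nonexpansive exactly when $B$ is $(\lambda/2)$-ism; see [3]. For $k=2$ that reasoning breaks down, because $(I-\lambda B)^2$ can vanish although $B$ is not even monotone. Moreover, when $C=H$, $S=I$ and $\alpha_n=0$, the scheme is the two-step Lookahead method. Pethick, Xie and Cevher [10] obtained convergence guarantees for it, with suitable parameters, for monotone Lipschitz operators on $\mathbb R^d$; see also [11]. Extragradient schemes, whose second step starts from $x_n$, likewise handle monotone Lipschitz operators, even together with a mapping $S$ [8]. We know of no earlier converse theorem for (1.3) with $k\ge2$.

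In this paper we construct a counterexample to (1.3), with a suitable $q$, for *every* continuous $B$ that is not $(\lambda/(4k))$-ism (Theorem 3.1). We then show that $4k$ can be replaced by
$$c_k=\max\Big\{k+2,\ \frac1{1-2^{-1/k}}\Big\},\qquad k\ge2,\tag{1.4}$$
in two related settings (Theorem 3.2). In the first, $\dim H\ge3$ and convergence is required on compact sets whether or not a common solution exists. In the second, each projection may use its own set. In both, $c_k$ is optimal for all $k\ne3$, and in particular the optimal constant for two steps is $4$. Finally, we extend the convergence theorem of [13] to a step range which, for certain linear operators, comes arbitrarily close to $(0,4\alpha)$ (Theorem 3.3).

## 2. Preliminaries

We use the following standard facts [3]. The projection satisfies
$$\|P_Cx-P_Cy\|^2\le\langle x-y,P_Cx-P_Cy\rangle,\tag{2.1}$$
and $F(T)=VI(B+q,C)$. Also,
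$$B\text{ is }\alpha\text{-ism}\iff I-2\alpha B\text{ is nonexpansive}.\tag{2.2}$$
If $C$ lies in a closed affine subspace $E$, then $P_C=P_CP_E$. In that case only the component of $B+q$ along $E$ affects $T$.

**Lemma 2.1.** [14] *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nd_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup d_n\le0$. Then $a_n\to0$.*

**Lemma 2.2.** [2, 9] *Let $S_n:C\to C$ be nonexpansive and suppose that*
$$\sum_n\sup_{x\in D}\|S_{n+1}x-S_nx\|<\infty\quad\text{for every bounded }D\subseteq C.\tag{2.3}$$
*Then $S_n$ converges, uniformly on bounded sets, to a nonexpansive mapping $S$. If $v_n\in C$ and, along a subsequence, $v_n\rightharpoonup w$ and $v_n-S_nv_n\to0$, then $Sw=w$.*

**Lemma 2.3.** (a) (Korn's inequality, see [4]) *For each open disc $\Omega\subset\mathbb R^2$ there is $K$ such that every smooth $v:\mathbb R^2\to\mathbb R^2$ satisfies*
$$\|v\|_{W^{1,3}(\Omega)}\le K\big(\|v\|_{L^3(\Omega)}+\|v'+(v')^*\|_{L^3(\Omega)}\big).$$
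(b) [5, Section 6.2] *A continuous function in $W^{1,3}_{\rm loc}(\mathbb R^2)$ is differentiable almost everywhere, and its derivative agrees almost everywhere with its weak derivative.*

By diagonalizing its symmetric part, we can write any linear operator on $\mathbb R^2$, in a suitable orthonormal basis $e_1,e_2$, as
$$N=\begin{pmatrix}\rho&\kappa\\-\kappa&\sigma\end{pmatrix},\qquad\sigma\le\rho,\quad\kappa\ge0.\tag{2.4}$$

**Lemma 2.4.** *Let $-1\le\sigma\le\rho\le1$. If $\kappa=0$, then $I-N$ is $\frac12$-ism. If $\rho<1$, then the largest $\alpha$ for which $I-N$ is $\alpha$-ism is $1/c(N)$, where*
$$c(N)=1-\sigma+\frac{\kappa^2}{1-\rho}.$$

*Proof.* The first claim follows from (2.2). In the second case $I-N$ is invertible, and the largest $\alpha$ is the least eigenvalue of the symmetric part of $(I-N)^{-1}$. This eigenvalue is $(1-\rho)/((1-\rho)(1-\sigma)+\kappa^2)$. ∎

Let $\Pi\subseteq H$ be an affine plane, identified isometrically with $\mathbb R^2$. Let $G:\mathbb R^2\to\mathbb R^2$ be the component of $\lambda B|_\Pi$ along $\Pi$. If $G$ is differentiable at $p\in\Pi$, we call $N=I-G'(p)$ a *local matrix* of $(B,\lambda)$. We then put the origin of $\Pi$ at $p$, choose the axes as in (2.4), and write
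$$\Phi x=x-G(x)+G(0)=Nx+o(\|x\|).$$

**Lemma 2.5.** *Let $B$ be continuous, $\lambda>0$ and $k\ge2$. Suppose that*
$$\|T^kx-p\|\le\|x-p\|,\qquad x\in C,\quad p\in VI(B+q,C),\tag{2.5}$$
*for every $q\in H$ and every segment $C$. Then every local matrix satisfies $-1\le\sigma\le\rho\le1$. If, moreover, $I-N$ is $(1/c)$-ism for every local matrix $N$, then $B$ is $(\lambda/c)$-ism.*

*Proof.* We first show that
$$0\le\lambda\langle Bx-By,x-y\rangle\le2\|x-y\|^2,\qquad x,y\in H.\tag{2.6}$$
For $x\ne y$, identify $C=[x,y]$ with $[0,d]$, and let $\varphi$ be the component of $\lambda(B+q)$ along it. Then $Ts=P_{[0,d]}(s-\varphi(s))$, and by changing $q$ we can add any constant to $\varphi$.

If $\varphi(0)>\varphi(d)$, arrange that $\varphi(0)>0>\varphi(d)$. Then $p=0$ is a solution, while $T^ks=d$ for all $s<d$ close to $d$. This contradicts (2.5).

If $\varphi(d)-\varphi(0)>2d$, arrange that $\varphi(0)<-d$ and $\varphi(d)>d$. Then $T$ maps a neighbourhood of each endpoint to the other endpoint, and $\varphi$ has a zero $p\in(0,d)$. Take $s$ strictly between $p$ and an endpoint nearest to $p$, and close to that endpoint. Then $T^ks$ is an endpoint, which again contradicts (2.5). This proves (2.6), and differentiation gives the bounds on $\rho$ and $\sigma$.

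Now fix a plane $\Pi$. By (2.6), the derivatives of the mollifications of $G$ have symmetric parts between $0$ and $2I$. By Lemma 2.3(a), these mollifications are bounded in $W^{1,3}$ on each disc. Hence $G\in W^{1,3}_{\rm loc}$. By Lemma 2.3(b), the hypothesis and (2.2), the weak derivative of $I-(2/c)G$ has norm at most $1$ almost everywhere. So this mapping is nonexpansive, and $G$ is $(1/c)$-ism. Given $x,y\in H$, apply this to a plane through $x$ and $y$ whose direction space contains $Bx-By$. ∎

**Lemma 2.6.** *Let $k\ge2$, and let $N$ be as in (2.4) with $|\rho|,|\sigma|\le1$. Suppose that*
$$\|ND_{k-1}N\cdots D_1N\|\le1\tag{2.7}$$
*whenever each $D_j$ is the orthogonal projection onto a coordinate axis. Then $I-N$ is $(1/c_k)$-ism.*

*Proof.* By Lemma 2.4 we may assume that $\kappa>0$. If $D_j$ projects onto $\mathbb Re_{i_j}$, the norm in (2.7) equals
$$\|N^*e_{i_1}\|\,\|Ne_{i_{k-1}}\|\prod_{j=1}^{k-2}|\langle Ne_{i_j},e_{i_{j+1}}\rangle|.$$
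Alternating the two indices gives $\kappa\le1$. Put $r=\max\{|\rho|,|\sigma|\}$. Let the index sequence start and end at an index $i$ with $|N_{ii}|=r$, and make $l$ isolated visits to the other index. This gives, with $0^0=1$,
$$\kappa^{2l}r^{k-2-2l}(r^2+\kappa^2)\le1,\qquad0\le2l\le k-2.\tag{2.8}$$
In particular $r<1$, and
$$c(N)\le h:=1+r+\frac{\kappa^2}{1-r}=\frac{1-r^2+\kappa^2}{1-r}.$$
Put $t=2^{-1/k}$. We show that $h\le c_k$.

*Case 1: $r\ge t$.* By (2.8) with $l=0$, we have $\kappa^2\le r^{2-k}-r^2$. Thus
$$h\le1+r+\sum_{j=2-k}^{1}r^j.$$
The right side is convex in $r$. Its values at $t$ and $1$ are $1/(1-t)$ and $k+2$.

*Case 2: $r<t$ and $\kappa\le t$.* Here $h\le1+t+t^2/(1-t)=1/(1-t)$.

*Case 3: $r<t<\kappa$ and $k$ is even.* Taking $2l=k-2$ gives $r^2+\kappa^2\le2t^2$. Since $2(t+r)(1-t)\le4t(1-t)\le1$, we obtain
$$h\le\frac{1+2(t-r)(t+r)}{1-r}\le\frac1{1-t}.$$

*Case 4: $r<t<\kappa$ and $k$ is odd.* If $r\le2/3$, then $\kappa\le1$ gives $h\le14/3<c_k$. Let $r>2/3$. Taking $2l=k-3$ gives $r(r^2+\kappa^2)\le2t^3$, so
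$$(1-r)(h-c_k)\le\psi(r):=1+\frac{2t^3}r-2r^2-c_k(1-r).$$
We have $\psi(t)\le0$ and $\psi'(s)=c_k-(2t^3/s^2+4s)$. By convexity, the bracket is at most $\max\{\frac92t^3+\frac83,\,6t\}$ on $[2/3,t]$. For $k=3$ this is less than $5=c_3$. For $k\ge5$ it is less than $43/6<k/\log2<c_k$. Hence $\psi$ is increasing on $[2/3,t]$, and $\psi(r)\le0$. ∎

## 3. Main results

We begin with the counterexample for solvable problems.

**Theorem 3.1.** *Let $k\ge2$ and $\lambda>0$, and let $B:H\to H$ be continuous and not $(\lambda/(4k))$-ism. Then there exist $q\in H$, a segment, half-plane or plane $C$, a nonexpansive mapping $S:C\to C$ and a point $u\in C$ such that*
$$F(S)\cap VI(B+q,C)\ne\emptyset,\qquad u\notin VI(B+q,C),$$
*and the sequence (1.3) is constantly equal to $u$ for every choice of the weights.*

*Proof.* We first show that (2.5) fails for some $q$ and some set of one of the three kinds. Suppose not. Then Lemma 2.5 applies. Let $N$ be a local matrix at $p\in\Pi$.

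Take $C=\Pi$ and $q=-Bp$. Then $T=\Phi$ on $\Pi$, and (2.5) gives $\|N^k\|\le1$. Hence $\rho\sigma+\kappa^2=\det N\le1$, and therefore
$$\kappa^2\le1+\max\{\rho,0\}.\tag{3.1}$$

Next take $C=\{(\xi_1,\xi_2)\in\Pi:\xi_2\ge0\}$ and $q=-Bp+e_2/\lambda$. The origin $p$ is a solution. For $x\in C$ near the origin, $\Phi x-e_2$ lies outside $C$, so
$$Tx=\langle\Phi x,e_1\rangle e_1=(\rho\xi_1+\kappa\xi_2)e_1+o(\|x\|).$$
For $x=\varepsilon(\rho,\kappa)\in C$ this gives $T^kx=\varepsilon\rho^{k-1}(\rho^2+\kappa^2)e_1+o(\varepsilon)$. By (2.5),
$$\rho^{2k-2}(\rho^2+\kappa^2)\le1.\tag{3.2}$$

We claim that
$$\kappa^2\le(4k-2)(1-\rho).\tag{3.3}$$
For $\rho\le\rho_0:=(4k-3)/(4k-1)$ this follows from (3.1). For $\rho_0\le\rho\le1$, inequality (3.2) gives
$$\kappa^2\le\rho^{2-2k}-\rho^2=(1-\rho)\phi(\rho),\qquad\phi(\rho)=\sum_{j=2-2k}^1\rho^j.$$
The function $\phi$ is convex and $\phi(1)=2k\le4k-2$, so it remains to bound $\phi(\rho_0)$. With $m=2k-1$,
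$$\log\rho_0^{-m}=m\log\frac{2m+1}{2m-1}=\sum_{i\ge0}\frac{(2m)^{-2i}}{2i+1}\le\sum_{i\ge0}\frac{2^{-2i}}{2i+1}=\log3.$$
Consequently
$$(1-\rho_0)\phi(\rho_0)\le3\rho_0-\rho_0^2\le1+\rho_0=(4k-2)(1-\rho_0),$$
which proves (3.3). By Lemma 2.4, $I-N$ is $(1/(4k))$-ism. Lemma 2.5 now shows that $B$ is $(\lambda/(4k))$-ism, a contradiction.

Thus there are $q$, $C$, $p\in VI(B+q,C)$ and $u\in C$ with $\|T^ku-p\|>\|u-p\|$. In particular $u\notin VI(B+q,C)$. Define
$$Sx=p+\min\Big\{1,\frac{\|x-p\|}{\|u-p\|}\Big\}(u-p).\tag{3.4}$$
This mapping is nonexpansive, takes its values in $[p,u]\subseteq C$, fixes $p$, and satisfies $ST^ku=u$. Hence $x_n=u$ for all $n$. ∎

**Corollary 3.1.** *For a continuous operator $B:H\to H$, the following are equivalent.*

(i) *$B$ is $\alpha$-ism for some $\alpha>0$.*

(ii) *There is $\lambda>0$ such that (1.3), with $k=2$ and weights satisfying (1.2), converges strongly to a point of $F(S)\cap VI(B+q,C)$ for all $q$, $C$, $u\in C$ and nonexpansive $S:C\to C$ for which this set is nonempty.*

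*Proof.* If (i) holds, apply [15, Theorem 3.1], restated as [13, Corollary 3.1], to $B+q$ with $\lambda=\alpha$. The converse follows from Theorem 3.1. ∎

For the next theorem, given nonempty closed convex sets $C_1,\dots,C_k$, we write
$$T_jx=P_{C_j}(x-\lambda(Bx+q)),\qquad U=T_k\cdots T_1.$$

**Theorem 3.2.** *Let $k\ge2$, and let $c_k$ be given by (1.4). In (a) and (b), let $\lambda>0$, and let $B:H\to H$ be continuous and not $(\lambda/c_k)$-ism.*

(a) *If $\dim H\ge3$, there exist $q$, a compact convex polytope $C$, a nonexpansive $S:C\to C$, $u\in C$ and $\delta>0$ such that (1.3) does not converge weakly whenever $\alpha_n+\beta_n\le\delta$ for all $n$. Here $F(S)\cap VI(B+q,C)$ may be empty.*

(b) *There exist $q$, sets $C_1,\dots,C_k$, a nonexpansive $S:H\to H$ and $u\in H$ such that $F(S)\cap\bigcap_jVI(B+q,C_j)$ is nonempty and does not contain $u$, while (1.3), with $U$ in place of $T^k$, is constantly equal to $u$ for all weights.*

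(c) *If $k\ne3$, the constant $c_k$ cannot be lowered in (a) or (b). More precisely, for each $0<c<c_k$ there is a bounded linear operator $B$ that is not $(1/c)$-ism and for which, with $\lambda=1$, the mapping $U$ is a strict contraction for all $q,C_1,\dots,C_k$.*

*Proof.* (a) Suppose that $T^k$ is nonexpansive on $C$ for all $q$ and $C$. Then Lemma 2.5 applies. Let $N$ be a local matrix at $p\in\Pi$. We shall derive (2.7).

First we approximate a proximal mapping by projections onto epigraphs. Let $g:\mathbb R^2\to[0,\infty)$ be smooth and convex with $g(0)=0$, and put $R=(I+\nabla g)^{-1}$. Choose a unit vector $e_3$ orthogonal to the directions of $\Pi$. In $E=\Pi+\mathbb Re_3$, take
$$C=\{(x,s):s\ge\varepsilon g(x)\},\qquad q=-Bp+\frac{e_3}{\lambda\varepsilon}.$$
Let $X=(x,\varepsilon g(x))$, with $x$ in a bounded set, and let $\varepsilon\downarrow0$. By continuity of $B$,
$$P_E(X-\lambda(BX+q))=\big(\Phi x+o(1),\,-1/\varepsilon+O(1)\big),$$
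uniformly in $x$. This point lies outside $C$, so $TX=(y,\varepsilon g(y))$ for some $y$. Since $P_C(0,-1/\varepsilon)=(0,0)$, the point $y$ stays bounded. The outer normal at $TX$ is $(\varepsilon\nabla g(y),-1)$, and hence
$$\Phi x+o(1)-y=(1+O(\varepsilon))\nabla g(y).$$
Thus $y=R\Phi x+o(1)$. Iterating $k$ times and passing to the limit, we see that $(R\Phi)^k$ is nonexpansive on $\mathbb R^2$. Replacing $g$ by $\theta^2g(\cdot/\theta)$ replaces $R$ by $\theta R(\cdot/\theta)$. Rescaling and letting $\theta\downarrow0$, we obtain that
$$(RN)^k\text{ is nonexpansive for every such }g.\tag{3.5}$$

Next we prescribe the derivative of $R$ along one orbit. We may assume $N\ne0$. There is a symmetric positive definite $D_0$ for which $D_0N$ is not nilpotent. Indeed, any $D_0$ will do if $N$ is invertible. Otherwise the symmetric part of $N$ is nonzero, and we can arrange that $\operatorname{tr}D_0N\ne0$. After scaling $D_0$, we have $\|D_0\|<1$ and $\|D_0N\|<1$. For a suitable $y_0$, the points $y_j=(D_0N)^jy_0$, $0\le j\le k$, are then nonzero and distinct.

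Let $D_1,\dots,D_k$ be symmetric matrices with eigenvalues in $(0,1)$, and put $K_j=D_j^{-1}-I$ for $0\le j\le k$. We use the standard logarithmic cutoff. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\eta>0$, let $\chi(v)=\chi_0(-\eta\log\|v\|)$, with $\chi(0)=1$. As $\eta\downarrow0$, the support of $\chi$ shrinks to the origin, and uniformly in $v$,
$$\|v\|\,\|\nabla\chi(v)\|+\|v\|^2\|\nabla^2\chi(v)\|=O(\eta).$$
Define
$$g(y)=\tfrac12\langle K_0y,y\rangle+\tfrac12\sum_{j=1}^k\chi(y-y_j)\langle(K_j-K_0)(y-y_j),y-y_j\rangle.$$
For small $\eta$, the supports of the cutoffs are disjoint and miss the origin. On the $j$th support, $\nabla^2g=(1-\chi)K_0+\chi K_j+O(\eta)$. Hence $g$ is convex, with minimum $g(0)=0$. Also $\nabla g(y_j)=K_0y_j$ and $\nabla^2g(y_j)=K_j$. Therefore
$$R(Ny_{j-1})=y_j,\qquad R'(Ny_{j-1})=D_j.$$
Differentiating (3.5) at $y_0$ gives $\|D_kN\cdots D_1N\|\le1$. Letting $D_k$ tend to $I$ and $D_1,\dots,D_{k-1}$ tend to coordinate projections, we get (2.7). By Lemmas 2.6 and 2.5, $B$ is $(\lambda/c_k)$-ism, a contradiction.

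Thus there are $q$, $C$ and $u,u'\in C$ with
$$d':=\|T^ku'-T^ku\|>d:=\|u'-u\|.$$
Replace $C$ by the convex hull of the points $T^ju$ and $T^ju'$, $0\le j\le k$. This does not change these points. Put $e=(T^ku'-T^ku)/d'$ and
$$Sx=u'+\frac{u-u'}d\,P_{[0,d]}\Big(\langle x-T^ku,e\rangle-\frac{d'-d}2\Big).$$
Then $S$ is nonexpansive with values in $[u,u']$. It equals $u'$ near $T^ku$ and $u$ near $T^ku'$. By continuity there is $\delta\in(0,1/3)$ such that $ST^k=u'$ within distance $\delta d$ of $u$, and $ST^k=u$ within distance $\delta d$ of $u'$. If $\alpha_n+\beta_n\le\delta$ for all $n$, the iterates stay in $[u,u']$ and alternate between these two neighbourhoods.

(b) Suppose that $\|Ux-p\|\le\|x-p\|$ for all $q$, all $C_j$, all $p\in\bigcap_jVI(B+q,C_j)$ and all $x\in H$. Then Lemma 2.5 applies. Given a local matrix at $p\in\Pi$, take $q=-Bp$, let $C_1,\dots,C_{k-1}$ be coordinate axes of $\Pi$, and let $C_k=\Pi$. Differentiating $U|_\Pi$ at $p$ gives (2.7), and Lemmas 2.6 and 2.5 again give a contradiction. Hence $\|Uu-p\|>\|u-p\|$ for some such data and some $u$. The mapping (3.4) then has the required properties.

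(c) Write $H=\mathbb R^2\oplus H_0$ and take $B=I-N$, where
$$N=\begin{pmatrix}r&\kappa\\-\kappa&-r\end{pmatrix}\oplus0,\qquad0<r<1,\quad\kappa>0.\tag{3.6}$$
By Lemma 2.4, the largest inverse strong monotonicity constant $\alpha$ of $B$ satisfies
$$1/\alpha=1+r+\kappa^2/(1-r).\tag{3.7}$$
For two starting points, let $\Delta_j$ be the difference of their images under $T_j\cdots T_1$. By (2.1),
$$\|\Delta_j\|^2\le\langle N\Delta_{j-1},\Delta_j\rangle.\tag{3.8}$$

Let $k=2$ and $r^2+\kappa^2<1$. Direct calculation gives
$$\|Nx\|^2+\|N^*x\|^2\le2(r^2+\kappa^2)\|x\|^2.\tag{3.9}$$
By (3.8), $\|\Delta_1\|^2\le\|\Delta_0\|\,\|N^*\Delta_1\|$ and $\|\Delta_2\|\le\|N\Delta_1\|$. Multiplying and using (3.9), we get $\|\Delta_2\|\le(r^2+\kappa^2)\|\Delta_0\|$, which is also true if $\Delta_1=0$. So $U$ is a strict contraction. Letting $\kappa^2\uparrow1-r^2$ and then $r\uparrow1$ makes (3.7) tend to $4=c_2$.

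For general $k$, take $\kappa=r<2^{-1/k}$. Then $Nx=2r\langle x,e'\rangle e$, where $e=(1,-1)/\sqrt2$ and $e'=(1,1)/\sqrt2$. By (3.8), $\Delta_j$ lies in the ball with centre $r\langle\Delta_{j-1},e'\rangle e$ and radius $r|\langle\Delta_{j-1},e'\rangle|$. Since $e\perp e'$, it follows that
$$|\langle\Delta_j,e'\rangle|\le r|\langle\Delta_{j-1},e'\rangle|,\qquad\|\Delta_k\|\le2r^k\|\Delta_0\|.$$
Again $U$ is a strict contraction. Now (3.7) equals $1/(1-r)$ and tends to $(1-2^{-1/k})^{-1}$ as $r\uparrow2^{-1/k}$. For $k\ge4$ this limit exceeds $k/\log2+1/2>k+2$, so it equals $c_k$.

In both examples $SU$ is a strict contraction, say with constant $\theta$ and fixed point $z$. The iterates satisfy
$$\|x_{n+1}-z\|\le\alpha_n\|u-z\|+(\beta_n+(1-\beta_n)\theta)\|x_n-z\|,$$
so $x_n\to z$ under (1.2). Any common solution equals $z$. Hence the failures in (a) and (b) cannot occur. ∎

The two-step example works because the first projection can be estimated through the adjoint operator. The same observation enlarges the step range of the full scheme (1.1). Since its iterates need not lie in $C$, we take $B$, $f$ and $A$ to be defined on $H$.

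**Theorem 3.3.** *Let $B=M+B_0$, where $M$ is bounded and linear, $B_0:H\to H$, and for some $\ell,\ell_0\ge0$ and all $x,y\in H$,*
$$\|Mx\|^2+\|M^*x\|^2\le2\ell\langle Mx,x\rangle,\qquad\|B_0x-B_0y\|^2\le\ell_0\langle B_0x-B_0y,x-y\rangle.$$
*Assume the following.*

(i) *$A$ is bounded and self-adjoint, $A\ge\bar\gamma I$, $f$ is a contraction with constant $\tau$, $\gamma>0$ and $\gamma\tau<\bar\gamma$.*

(ii) *The nonexpansive mappings $S_n:C\to C$ satisfy (2.3), their limit $S$ satisfies $F(S)=\bigcap_nF(S_n)$, and $F:=F(S)\cap VI(B,C)\ne\emptyset$.*

(iii) *$\alpha_n,\beta_n\in(0,1)$ satisfy (1.2), and $\lambda_n\in[a,b]$ with $a>0$ and $b(\ell+\ell_0)<2$.*

*Then, for every $x_1\in H$, the sequence (1.1) converges strongly to the unique $z\in F$ such that $\langle(A-\gamma f)z,p-z\rangle\ge0$ for all $p\in F$.*

*Proof.* Let $T=P_C(I-\lambda B)$, and put $\xi=x-x'$, $\eta=Tx-Tx'$ and $\zeta=T^2x-T^2x'$. Put also $d_1=B_0x-B_0x'$, $d_2=B_0Tx-B_0Tx'$ and $Q=\|\xi-\eta\|^2+\|\eta-\zeta\|^2$. Two applications of (2.1) give
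$$\|\zeta\|^2\le\|\xi\|^2-Q-2\lambda\big(\langle M\xi+d_1,\eta\rangle+\langle M\eta+d_2,\zeta\rangle\big).$$
The usual three-point estimate for inverse-strongly monotone operators (cf. [16]), which follows from Young's inequality, gives $\langle d_1,\eta\rangle+\langle d_2,\zeta\rangle\ge-\ell_0Q/4$. Young's inequality also gives
$$\langle M\xi,\eta\rangle+\langle M\eta,\zeta\rangle=2\langle M\eta,\eta\rangle+\langle\xi-\eta,M^*\eta\rangle+\langle M\eta,\zeta-\eta\rangle\ge-\ell Q/4.$$
If $\ell_0=0$ or $\ell=0$, the corresponding estimate is trivial. Hence
$$\|\zeta\|^2\le\|\xi\|^2-\Big(1-\frac{\lambda(\ell+\ell_0)}2\Big)Q.\tag{3.10}$$

The rest follows a familiar pattern for strongly nonexpansive sequences; cf. [1]. Since $B$ is monotone and Lipschitz, $F$ is closed and convex. The operator $V=A-\gamma f$ is Lipschitz and strongly monotone with constant $\mu=\bar\gamma-\gamma\tau$, so $z$ exists and is unique.

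For large $n$ we have $\|(1-\beta_n)I-\alpha_nA\|\le1-\beta_n-\alpha_n\bar\gamma$. Together with (3.10) for $x'=z$, this yields
$$\|x_{n+1}-z\|\le(1-\mu\alpha_n)\|x_n-z\|+\alpha_n\|Vz\|.$$
Thus $\{x_n\}$, $\{y_n\}$, $\{v_n\}$ and $\{S_nv_n\}$ are bounded. Put
$$w_n=\beta_nx_n+(1-\beta_n)S_nv_n,\qquad r_n=\|x_n-y_n\|+\|y_n-v_n\|+\|x_n-S_nv_n\|.$$
By (3.10), (1.2) and the identity for the squared norm of a convex combination, there is $\varepsilon>0$ with $\|w_n-z\|^2\le\|x_n-z\|^2-\varepsilon r_n^2$ for large $n$. Moreover $\|w_n-x_n\|\le r_n$ and
$$x_{n+1}=w_n-\alpha_nVx_n+\alpha_nA(x_n-S_nv_n).$$
Expanding the square and using the strong monotonicity of $V$, we find $K$ such that, for large $n$,
$$\|x_{n+1}-z\|^2\le(1-2\mu\alpha_n)\|x_n-z\|^2+\alpha_n\delta_n,$$
where
$$\delta_n=-2\langle Vz,x_n-z\rangle+K(r_n+\alpha_n)-\varepsilon r_n^2/\alpha_n.$$

Suppose that $\delta_n\ge\delta>0$ along a subsequence. Along it $r_n\to0$, and we may assume $x_n\rightharpoonup w$. Then $v_n\rightharpoonup w\in C$, and Lemma 2.2 gives $w\in F(S)$. For $y\in C$ we have $\langle x_n-\lambda_nBx_n-y_n,y-y_n\rangle\le0$, and so $\liminf\langle Bx_n,y-x_n\rangle\ge0$. Monotonicity gives $\langle By,y-w\rangle\ge0$. Replacing $y$ by $w+s(y-w)$, dividing by $s$ and letting $s\downarrow0$ shows that $w\in VI(B,C)$.

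Therefore $\limsup\delta_n\le-2\langle Vz,w-z\rangle\le0$ along the subsequence, a contradiction. Hence $\limsup_n\delta_n\le0$, and Lemma 2.1 gives $x_n\to z$. ∎

The choice $M=0$, $\ell=0$, $\ell_0=1/\alpha$ gives the step range of [13].

**Corollary 3.2.** *For every $0<c<4$ there is a bounded linear operator $B$, with largest inverse strong monotonicity constant $\alpha>0$, such that the conclusion of Theorem 3.3 holds for every $B+q$ and all steps $0<a\le\lambda_n\le c\alpha$, under the same assumptions on the remaining data.*

*Proof.* Take $B=M=I-N$ as in (3.6), with $r^2+\kappa^2<1$ and $1/\alpha>c$. By (3.9), $\|Mx\|^2+\|M^*x\|^2\le4\langle Mx,x\rangle$. Apply Theorem 3.3 with $B_0\equiv q$, $\ell=2$, $\ell_0=0$ and $b=c\alpha<1$. ∎

**Remark 3.1.** Continuity cannot be omitted from Corollary 3.1. Fix a unit vector $e$, and let $\iota(x)=1$ if $\langle x,e\rangle>0$ and $\iota(x)=0$ otherwise. Take $Bx=x+\iota(x)e$ and $\lambda=1$. Then $Tx=p_{\iota(x)}$, where $p_j=P_C(-q-je)$ for $j=0,1$. By (2.1), $\iota(p_1)\le\iota(p_0)$. If $T$ has a fixed point $p$, this forces $\iota(p_0)=\iota(p_1)=\iota(p)$, so $T^2\equiv p$. Thus this discontinuous operator satisfies (ii) of Corollary 3.1.

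**Remark 3.2.** Two constants are not determined here. For $k\ne3$, the best constant in place of $4k$ in Theorem 3.1 lies between $c_k$ and $4k$, by Theorem 3.2(c). For the two-step scheme it therefore lies between $4$ and $8$. For $k=3$, the second example in the proof of Theorem 3.2(c) places the best constant in Theorem 3.2 between $(1-2^{-1/3})^{-1}>4.84$ and $5$.
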